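# Minimum mean-squared error subset selection from near-linearly many pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner observes two entries of a Gaussian $K$-vector per round, and seeks the $m$ entries that predict the whole vector with the least mean-squared error (MSE). In general, the number of rounds must grow as $K^2$. We show that this barrier disappears for attractive Gaussians, whose partial correlations are nonnegative. An elimination algorithm finds a $(1+\epsilon)$-optimal subset with probability $1-\delta$ in $O(Km^5\epsilon^{-8}\log^4(K/\delta))$ rounds, with no assumption on eigenvalues or sparsity. It rests on a replacement principle: an arm whose standardized regression coefficients sum to at most one can be exchanged for a random regressor, in every subset at once. For a known covariance, this also yields a fixed-parameter approximation scheme on arbitrary graphs. The dependence on $K$ is optimal up to logarithms. The quadratic cost returns if sampling is non-adaptive, or if a single partial correlation may be negative.

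## I. Introduction

A sensor network is often summarized by a few of its members, whose readings are used to predict the rest. In many applications the dependence is positive: a high reading at one site does not lower the expected reading at another, whatever else is known. Gaussian free fields, a standard model of smooth signals on graphs, have this property. If the covariance is unknown and only two sensors can be read at a time, the obvious way to choose the summary is to measure every pair.

Ghosh, Prashanth, Sen and Gopalan [1] formulate the choice as a bandit problem. For $X\sim\mathcal N(0,\Sigma)$ and an $m$-subset $A$ of the $K$ arms, with complement $A'$, the objective is

$$\psi(A)=\mathrm{Tr}\left(\Sigma_{A'A'}-\Sigma_{A'A}\Sigma_{AA}^{-1}\Sigma_{AA'}\right).\tag{1}$$

Their plug-in estimator of (1) needs an eigenvalue assumption. Their regression estimator avoids that assumption, but uses samples of the whole vector. For pair feedback and $m=2$, they state a lower bound that carries a factor $K^2$. This suggests a question that does not seem to have been asked: *if the arms are positively dependent, must the learner still look at most pairs?*

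One might expect so. The MSE of $A$ depends on all correlations within $A$. A learner that skips most pairs must therefore rule out subsets in which it has measured no correlation at all.

We show that this can be done. We first estimate $\psi(A)$ to relative error from pairs, without an eigenvalue assumption. We then give a test, involving one arm and a small reference set, which certifies that the arm is dispensable in every subset. A counting argument shows that many arms pass the test against a random reference set. Repeated testing leaves a shortlist of $\mathrm{poly}(m,1/\epsilon,\log(K/\delta))$ arms that contains a $(1+\epsilon)$-optimal subset.

Together with our lower bounds, this determines the order in $K$ of the sample complexity, up to logarithms, for fixed $m$ and fixed small $\epsilon,\delta$:

| Model | Sampling | Rounds |
|---|---|---|
| Attractive | adaptive | $\tilde\Theta(K)$ |
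| Attractive | non-adaptive | $\tilde\Theta(K^2)$ |
| Nonnegative correlations, at most one negative partial correlation | adaptive | $\Omega(K^2)$ |

*Related work.* The case $m=1$, where no correlations within the subset arise, is treated in [2]. For Gaussian free fields with known covariance, Mahalanabis and Štefankovič [3] prove that minimizing (1) is NP-hard and that $\psi$ is supermodular. They also give an approximation scheme for bounded treewidth. On general graphs, greedy selection achieves a constant fraction of the optimal variance reduction [4]; see also [5]. We know of no earlier $(1+\epsilon)$-approximation on arbitrary graphs whose exponent of $K$ is independent of $m$. Kelner et al. [6] learn attractive graphical models from full samples without condition-number bounds. Their structural estimates are close to parts (iv) and (v) of our Lemma 1. For general matrices, volume sampling gives a factor $m+1$ in expectation [7]. Low-rank approximation is possible from near-linearly many entries [8], [9], but those methods do not return a $(1+\epsilon)$-optimal set of exactly $m$ columns.

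Several ingredients are borrowed. Our reduction to a few prediction targets adapts adaptive sampling [10] and sensitivity sampling [11]. Discarding against a random sample is in the spirit of Clarkson [12]. The row sums in our counting argument are an analogue of the resistance curvature of [13].

Section II fixes the model. Section III treats estimation, and Section IV develops the test. Sections V and VI give the upper and lower bounds. Proofs are collected in Section VII, and Section VIII concludes.

## II. Preliminaries

Let $\Sigma$ be positive definite and $2\le m<K$. Let $\mathcal A$ be the family of $m$-subsets of $[K]$, and let $\psi^*=\min_{A\in\mathcal A}\psi(A)$. In each round the learner pulls a pair $\{a,b\}$ and sees $(X_a,X_b)$ from a fresh copy of $X$. After $\tau$ rounds it outputs $\hat A\in\mathcal A$. It is $(\epsilon,\delta)$-PAC on a class of matrices if

$$\mathbb P\big(\psi(\hat A)\le(1+\epsilon)\psi^*\big)\ge1-\delta$$

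throughout the class. We take $\epsilon,\delta\in(0,1)$ and write $\Lambda=\log(K/\delta)$.

**Assumption 1 (Attractiveness).** After a change of sign of some coordinates, the off-diagonal entries of $\Sigma^{-1}$ are nonpositive.

This is Gaussian total positivity up to signs [14]. It covers free fields, one-factor models and latent tree models, and is in force everywhere except in the lower bounds. Our algorithms use only variances and absolute correlations, so we may suppose that the signs have already been changed.

Let $\sigma_j^2=\Sigma_{jj}$ and $Y_j=X_j/\sigma_j$, and let $P=(\rho_{ab})$ be the correlation matrix. Define

$$d(a,b)=1-\rho_{ab},\qquad v_j(S)=\mathrm{Var}(Y_j\mid Y_S),\qquad \beta^{j|S}=P_{SS}^{-1}P_{Sj}.$$

Then $\psi(A)=\sum_j\sigma_j^2v_j(A)$. We write $d(j,S)=\min_{a\in S}d(j,a)$, and extend vectors indexed by $S$ with zeros. For a vector $h\ge0$, set

$$|h|=\sum_uh_u,\qquad \ell_j(h)=\sum_uh_ud(j,u).$$

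The error of the predictor $h^\top Y$ is

$$Q_j(h)=\mathrm{Var}(Y_j-h^\top Y)=(1-|h|)^2+2\ell_j(h)-\sum_{a,b}h_ah_bd(a,b).\tag{2}$$

**Lemma 1 (*Properties of attractive Gaussians*).**

(i) For every $S$, we have $\beta^{j|S}\ge0$ and $\mathrm{Cov}(Y_a,Y_b\mid Y_S)\ge0$.

(ii) The function $d$ is a metric with values in $[0,1]$.

(iii) If $h\ge0$ and $(Ph)_x\le\rho_{ax}$ on the support of $h$, then $(Ph)_x\le\rho_{ax}$ for all $x\in[K]$.

(iv) With $\beta=\beta^{j|S}$ and $v=v_j(S)$,

$$|\beta|=1-v+\ell_j(\beta),\qquad \ell_j(\beta)\le\frac{|S|\,v}{2},\qquad \sum_a\beta_a^2d(j,a)\le v.$$

(v) For nonempty $S$, we have $v_j(S)\le2d(j,S)$. If also $|S|\le m$, then $d(j,S)\le m\,v_j(S)$.

*Proof.* See Section VII-A.

Parts (i)–(iii) are classical, and (iii) is the domination principle of potential theory [15].

## III. Non-adaptive MSE estimation from pairs

Fix $\eta\in(0,1)$, and let $n=\lceil c_0\eta^{-2}\Lambda\rceil$ for a large universal constant $c_0$. To *measure* a pair is to pull it $n$ times. With $r_{ab}$ the resulting uncentered sample correlation, set

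$$\hat d(a,b)=\frac{8+\eta}{8-\eta}\,(1-|r_{ab}|),\qquad \hat d(a,a)=0,\qquad\hat\rho_{ab}=1-\hat d(a,b).$$

Let $w_j$ be the sample second moment of $X_j$ divided by $1-\eta/8$. It is computed from the pair $\{1,j\}$, or from $\{1,2\}$ if $j=1$.

We regard the samples of all pairs as drawn in advance, independently of the learner's random choices. Measuring a pair reveals its samples. Let $E$ be the event that, for all $a,b,j$,

$$d(a,b)\le\hat d(a,b)\le(1+\eta)d(a,b),\qquad\sigma_j^2\le w_j\le(1+\eta)\sigma_j^2.$$

Our estimator minimizes an upper confidence bound for (2) over nonnegative vectors supported on $A$:

$$\hat v_j(A)=\inf_{h\in\mathbb R_+^A}\Big[(1-|h|)^2+2\sum_ah_a\hat d(j,a)-\frac1{1+\eta}\sum_{a,b}h_ah_b\hat d(a,b)\Big].\tag{3}$$

**Proposition 1 (*MSE concentration: Pair feedback*).** We have $\mathbb P(E)\ge1-\delta/4$. On $E$, for all $j$ and all $A\in\mathcal A$,

$$v_j(A)\le\hat v_j(A)\le(1+4m\eta)\,v_j(A).$$

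*Proof.* See Section VII-B.

Take $\eta=\epsilon/(6m)$, measure every pair, and minimize $\sum_jw_j\hat v_j(A)$. This is a non-adaptive $(\epsilon,\delta)$-PAC algorithm with

$$\tau=O(K^2m^2\epsilon^{-2}\Lambda).\tag{4}$$

It needs neither an eigenvalue assumption nor full samples. It remains to avoid measuring every pair.

## IV. Efficient arm elimination

From now on, let $\theta=\epsilon/100$ and $\eta=\theta^2/(11m)$. Suppose that only the arms in a nonempty set $T$ of *targets* need to be predicted.

To see the idea, regress an arm $a$ on a set $U\supseteq T$, and let $h$ be the coefficient vector. Draw $u$ from $h/|h|$ and use $|h|Y_u$ in place of $Y_a$. On average over $u$, the new variable has the same covariance as $Y_a$ with every target. By Lemma 1(iii), its average covariance with any other arm is no larger, even if that arm has never been observed. Its variance is $|h|^2$. So if $|h|\le1$, it is as informative as $Y_a$, no more redundant, and no noisier.

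We need an approximate version. Call a vector $g\ge0$ a *substitute* for arm $a$ if

- **(S1)** $(Pg)_x\le\rho_{ax}$ for all $x\in[K]$;
- **(S2)** $(Pg)_j\ge\rho_{aj}-\frac\theta m\,d(a,j)$ for all $j\in T$;
- **(S3)** $|g|\le1+12\theta\,d(a,j)$ for all $j\in T$.

The unit vector at $a$ is always a substitute for $a$.

**Proposition 2 (*Replacement principle*).** Let $A\in\mathcal A$, and let $g^a$ be a substitute for each $a\in A$. Independently draw $u_a$ from $g^a/|g^a|$, omitting any $a$ with $g^a=0$. Then the set $\tilde A$ of arms drawn satisfies

$$\mathbb E\,v_j(\tilde A)\le(1+27\theta)\,v_j(A)\qquad\text{for all }j\in T.$$

*Proof.* See Section VII-C.

Condition (S1) involves all $K$ arms, but it can be certified locally. Say that $a\notin U$ *passes against* $U$ if the following linear constraints on $h\in\mathbb R_+^U$ are feasible:

- **(T1)** $\big|\sum_uh_u\hat\rho_{ux}-\hat\rho_{ax}\big|\le5\eta\,\hat d(a,x)$ for all $x\in U$;
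- **(T2)** $\sum_uh_u\hat d(a,u)\le3\,\hat d(a,U)$;
- **(T3)** $|h|\le1+2\theta\,\hat d(a,U)$.

Only pairs within $U\cup\{a\}$ enter this test.

**Proposition 3 (*Soundness and progress*).** The following hold on $E$.

(i) If $a$ passes against $U\supseteq T$, then $a$ has a substitute supported on $U$.

(ii) Let $W$ be disjoint from $T$, with $|W|\ge2|T|/\theta$. Then at least $\theta|W|/3$ arms $a\in W$ pass against $(T\cup W)\setminus\{a\}$.

*Proof.* See Section VII-D.

## V. Attractive bandits with MSE objective: Upper bound

Successive elimination [16], as used in [1], discards subsets. The algorithm below discards arms. Its parameters are

$$n_B=\lceil88(m+\log(4/\delta))\rceil,\qquad n_T=\lceil72m(n_B+2)\theta^{-2}\log(8K^m/\delta)\rceil,$$

$$n_L=\lceil2n_T/\theta\rceil,\qquad R=\lceil3\theta^{-1}\log(4K/\delta)\rceil.$$

A pair is measured the first time that its estimate is needed.

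> **Arm elimination for attractive bandits**
>
> **Input:** $m,\epsilon,\delta$.
>
> 1. *Centers.* Start with $B=\{1\}$. Repeat $n_B$ times, or until $B=[K]$: add an arm $j$ drawn with probability proportional to $w_j\hat d(j,B)$.
> 2. *Targets.* Assign each $j$ to a $\hat d$-nearest center $b(j)\in B$. With $0/0=0$, put
> $$q_j=\frac{w_j\hat d(j,B)}{\sum_iw_i\hat d(i,B)}+\frac{w_j}{\sum_{i:\,b(i)=b(j)}w_i},\qquad\pi_j=\frac{q_j}{\sum_iq_i}.$$
> Draw $j_1,\dots,j_{n_T}$ independently from $\pi$, and let $T$ be the set of arms drawn.
> 3. *Elimination.* Start with the shortlist $C=T$ and the active set $V=[K]\setminus T$. Repeat $R$ times: move a uniformly random subset $L$ of size $\min(n_L,|V|)$ from $V$ to $C$, and then delete from $V$ every arm that passes against $T\cup L$.
> 4. *Output* an $m$-subset of $C$ that minimizes
> $$\tilde\psi(A)=\frac1{n_T}\sum_{i=1}^{n_T}\frac{w_{j_i}}{\pi_{j_i}}\,\hat v_{j_i}(A).$$

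**Theorem 1 (*Sample complexity bound*).** Under Assumption 1, the algorithm is $(\epsilon,\delta)$-PAC. Every pair it pulls meets the set $B\cup C$, which has size $O(m^3\epsilon^{-4}\Lambda^3)$. On every run,

$$\tau=O\left(K\,m^5\epsilon^{-8}\log^4(K/\delta)\right).$$

*Proof.* See Section VII-E.

The method also solves the exact identification problem of [1]. Suppose that the optimal subset $A^*$ is unique, and let

$$\Delta=\min_{A\ne A^*}\psi(A)-\psi^*,\qquad H=1+\psi^*/\Delta.$$

**Corollary 1 (*Exact identification*).** There is an algorithm that does not know $\Delta$ and, with probability at least $1-\delta$, outputs $A^*$ within $O(Km^5H^8\log^4(KH/\delta))$ rounds.

**Corollary 2 (*Known covariance*).** Given access to the entries of an attractive $\Sigma$, a $(1+\epsilon)$-optimal $m$-subset can be found with probability at least $2/3$ in

$$K\cdot\mathrm{poly}(m,1/\epsilon,\log K)+(m/\epsilon)^{O(m)}$$

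arithmetic operations.

*Proofs.* See Section VII-F.

For fixed $m$ and $\epsilon$, this running time is sublinear in the size of $\Sigma$.

## VI. Attractive bandits with MSE objective: Lower bound

Call an algorithm *non-adaptive* if its list of pulls is chosen independently of the observations.

**Theorem 2 (*Lower bounds*).** There is a universal $c>0$ with the following property. Let $K\ge m+150$, $\epsilon\le1/100$ and $\delta\le1/16$, and put $n_0=c\,\epsilon^{-2}\log(1/\delta)$. In each case below, the stated inequality holds for some attractive $\Sigma$.

(i) If an algorithm is $(\epsilon,\delta)$-PAC on attractive matrices, then $\mathbb E_\Sigma[\tau]\ge(K-m)\,n_0$.

(ii) If it is also non-adaptive, then $\mathbb E_\Sigma[\tau]\ge(K-m)^2\,n_0$.

(iii) If an algorithm is $(\epsilon,\delta)$-PAC on all entrywise nonnegative covariance matrices whose inverse has at most one positive entry above the diagonal, then $\mathbb E_\Sigma[\tau]\ge(K-m)^2\,n_0$.

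*Proof.* See Section VII-G.

**Remark 1 (Comparison to the upper bounds).** Part (i) shows that Theorem 1 is optimal in $K$ up to logarithms. The powers of $m$ and $1/\epsilon$ in Theorem 1 are not matched, and it improves on (4) only when $K\gg m^3\epsilon^{-6}\Lambda^3$. Part (ii) shows that, for fixed $m$, the bound (4) is optimal among non-adaptive algorithms in both $K$ and $\epsilon$, up to a logarithm.

**Remark 2 (Comparison to [1]).** We do not rely on the lower bound in [1]. Its matrices have unit diagonal and off-diagonal entries $\rho^{\min(i,j)}$, and they are not positive semidefinite in the range $K\ge8$, $-1<\rho\le-0.6$ used there. Indeed, $S=\sum_{j\ge2}X_j$ would satisfy
$$\mathrm{Var}(S)\le(K-1)(1+2\rho^2)<(K-1)^2\rho^2=\mathrm{Cov}(X_1,S)^2.$$
Part (iii) establishes a quadratic barrier independently.

## VII. Convergence proofs

### A. Proof of Lemma 1

(i) Let $\Omega=P^{-1}$. Each principal submatrix of $\Omega$ can be written as $s(I-N)$, where $s>0$ and $N$ has nonnegative entries and spectrum in $[0,1)$. By the Neumann series, its inverse is entrywise nonnegative. With $S'=[K]\setminus S$, the conditional covariance of $Y_{S'}$ is $(\Omega_{S'S'})^{-1}$, and the regression matrix is $-(\Omega_{S'S'})^{-1}\Omega_{S'S}$. Both are nonnegative. The claims for indices in $S$ are immediate.

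(ii) Taking $S=\emptyset$ in (i) gives $\rho_{ab}\ge0$. Taking $S=\{c\}$ gives $\rho_{ab}\ge\rho_{ac}\rho_{cb}\ge1-d(a,c)-d(c,b)$.

(iii) Let $S$ be the support of $h$. By (i),

$$(Ph)_x=h_S^\top P_{SS}\beta^{x|S}\le P_{aS}\beta^{x|S}=\rho_{ax}-\mathrm{Cov}(Y_a,Y_x\mid Y_S)\le\rho_{ax}.$$

(iv) The identity is a rearrangement of $v=1-\sum_a\beta_a\rho_{aj}$. For $a\in S$, compute the covariance of $Y_a-\rho_{aj}Y_j$ with the residual $Y_j-\beta^\top Y$ in two ways. This gives

$$\rho_{aj}v=\sum_b\beta_b\,\mathrm{Cov}(Y_a,Y_b\mid Y_j)\ge\beta_a(1-\rho_{aj}^2).$$

Hence $\beta_ad(j,a)\le v\rho_{aj}/(1+\rho_{aj})\le v\min(1/2,\rho_{aj})$. Summing over $a$ bounds $\ell_j(\beta)$. Multiplying by $\beta_a$ before summing gives $\sum_a\beta_a^2d(j,a)\le v(1-v)$.

(v) For each $a\in S$, we have $v\le1-\rho_{aj}^2\le2d(j,a)$. For the other bound, (iv) gives

$$mv/2\ge\ell_j(\beta)\ge|\beta|\,d(j,S)\ge(1-v)\,d(j,S)\ge d(j,S)-v,$$

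and $m/2+1\le m$. ∎

### B. Proof of Proposition 1

With probability at least $1-2e^{-s^2/2}$, the singular values of an $n\times2$ standard Gaussian matrix lie within $\sqrt2+s$ of $\sqrt n$ [17, Theorem 6.1]. Take $s^2=2\log(8K^2/\delta)$ and apply a union bound. For large enough $c_0$, with probability at least $1-\delta/4$, the true and sample covariances $\Gamma,\hat\Gamma$ of every pair satisfy

$$(1-\eta/8)\Gamma\preceq\hat\Gamma\preceq(1+\eta/8)\Gamma.$$

This gives the bounds on $w_j$. Moreover,

$$d(a,b)=\min_{x\ne0}\frac{x^\top\Gamma x}{x^\top\mathrm{diag}(\Gamma)\,x},$$

and $1-|r_{ab}|$ is the same expression in $\hat\Gamma$. Therefore

$$d\le\hat d\le\Big(\frac{8+\eta}{8-\eta}\Big)^2d\le(1+\eta)d,$$

so $E$ holds.

Let $\hat Q_j(h)$ be the bracket in (3). On $E$, for $h\ge0$, the triangle inequality gives

$$0\le\hat Q_j(h)-Q_j(h)\le2\eta\,\ell_j(h)+\eta\sum_{a,b}h_ah_bd(a,b)\le2\eta(1+|h|)\,\ell_j(h).$$

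The first inequality yields $\hat v_j(A)\ge v_j(A)$. For the upper bound, take $h=\beta^{j|A}\ge0$, and write $\ell=\ell_j(h)$ and $v=v_j(A)$. Lemma 1(iv) gives $|h|\le1+\ell$ and $2\ell\le mv$. By Cauchy–Schwarz and $d\le1$, it also gives $\ell^2\le m\sum_ah_a^2d(j,a)\le mv$. Thus

$$\hat v_j(A)\le v+2\eta(2\ell+\ell^2)\le(1+4m\eta)v.\qquad∎$$

### C. Proof of Proposition 2

Fix $j\in T$, and let $\beta=\beta^{j|A}\ge0$. Predict $Y_j$ by $\sum_a\beta_a|g^a|Y_{u_a}$. Averaging the error over the independent draws gives

$$\mathbb E\,v_j(\tilde A)\le1-2\sum_a\beta_a(Pg^a)_j+\sum_a\beta_a^2|g^a|^2+\sum_{a\ne b}\beta_a\beta_b\,(g^b)^\top Pg^a.$$

This is valid even when two draws coincide. Two applications of (S1) give

$$(g^b)^\top Pg^a\le\sum_xg^b_x\rho_{ax}=(Pg^b)_a\le\rho_{ab}.$$

Since $\theta\le1/100$, (S3) gives $|g^a|^2\le1+26\theta\,d(a,j)$. Using (S2) as well,

$$\mathbb E\,v_j(\tilde A)\le Q_j(\beta)+\frac{2\theta}m\,\ell_j(\beta)+26\theta\sum_a\beta_a^2d(j,a).$$

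By Lemma 1(iv), the right side is at most $(1+27\theta)v_j(A)$. ∎

### D. Proof of Proposition 3

Write $D=d(a,U)$ and $\ell=\ell_a$. On $E$, any $h$ that satisfies (T2) and (T3) has

$$\ell(h)\le3.1D,\qquad|h|\le1+3\theta D\le1.1.\tag{5}$$

Let $\xi_x=(Ph)_x-\rho_{ax}$, and let $\hat\xi_x$ be its estimate in (T1). For $x\in U$,

$$\sum_uh_ud(u,x)\le\ell(h)+|h|\,d(a,x)\le4.2\,d(a,x).$$

Since $0\le\rho-\hat\rho\le\eta d$ entrywise, it follows that

$$|\xi_x-\hat\xi_x|\le5\eta\,d(a,x)\qquad(x\in U).\tag{6}$$

*Part (i).* Let $h$ be feasible, and put $\mu=\theta/m$. By (T1) and (6),

$$|\xi_x|\le11\eta\,d(a,x)=\theta\mu\,d(a,x)\qquad(x\in U).\tag{7}$$

The vector $h$ itself may violate (S1). We therefore let $g$ minimize $Q_a(g)+2\mu\,\ell(g)$ over $\mathbb R_+^U$. The algorithm never has to compute $g$.

Put $\phi_x=(Pg)_x-\rho_{ax}$. The optimality conditions are

$$\phi_x\ge-\mu\,d(a,x)\quad(x\in U),\qquad\text{with equality if }g_x>0.\tag{8}$$

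They give (S2). They also give $\phi\le0$ on the support of $g$, so Lemma 1(iii) yields $\phi\le0$ everywhere. This is (S1).

For (S3), combine (7) and (8):

$$0\le(g-h)^\top P(g-h)=(g-h)^\top(\phi-\xi)\le-\mu\ell(g)+\mu\ell(h)+\theta\mu\big(\ell(g)+\ell(h)\big).$$

Hence $\ell(g)\le\frac{1+\theta}{1-\theta}\ell(h)$. By (5), $\ell(g)-\ell(h)\le7\theta D$ and $\ell(g)\le3.2D$. Next, the symmetry of $P$ and $\phi\le0$ give

$$\sum_u(g_u-h_u)\rho_{au}=h^\top\phi-g^\top\xi\le\theta\mu\,\ell(g)\le\theta D.$$

As $d(a,u)+\rho_{au}=1$, adding these bounds gives $|g|-|h|\le8\theta D$. So $|g|\le1+11\theta D$ by (5). Since $D\le d(a,j)$ for $j\in T$, (S3) follows.

*Part (ii).* Let $F=T\cup W$ and $\kappa=(P_{FF})^{-1}\mathbf 1$. For $a\in F$, let $\beta$ and $v$ be the coefficients and residual variance in the regression of $Y_a$ on $U=F\setminus\{a\}$. Row $a$ of $(P_{FF})^{-1}$ has diagonal entry $1/v$ and other entries $-\beta_u/v$. By Lemma 1(iv),

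$$\kappa_a=\frac{1-|\beta|}v=1-\frac{\ell_a(\beta)}v\le1.\tag{9}$$

On the other hand, $\sum_a\kappa_a=\mathbf 1^\top(P_{FF})^{-1}\mathbf 1>0$. If exactly $N$ arms of $W$ have $\kappa_a\ge-\theta$, then

$$0<|T|+N-\theta(|W|-N).$$

Since $|T|\le\theta|W|/2$, we get $N\ge\theta|W|/(2+2\theta)\ge\theta|W|/3$.

Each of these $N$ arms passes with $h=\beta$. Indeed, (9) and $v\le2D$ give $|\beta|\le1+2\theta D$ and $\ell(\beta)\le2(1+\theta)D$. These imply (T3) and (T2). Finally, $\xi=0$ on $U$, so (6) gives (T1). ∎

### E. Proof of Theorem 1

Every measured pair meets $B\cup C$, and

$$|B\cup C|\le1+n_B+n_T+Rn_L=O(m^3\epsilon^{-4}\Lambda^3).$$

Each measurement costs $n=O(m^2\epsilon^{-4}\Lambda)$ rounds, which proves the bound on $\tau$.

For correctness, condition on a table of samples for which $E$ holds. Each of the first three steps below fails with probability at most $\delta/4$.

*Step 1: The centers.* Let $\mathrm{cost}(S)=\sum_jw_jd(j,S)$, and let $M$ be its minimum over $\mathcal A$. Fix a minimizer and partition $[K]$ into clusters, by assigning each arm to a nearest member $a$ of the minimizer. Let $\omega_a$ be the total $w$-weight of cluster $a$, and $r_a$ its weighted mean distance to $a$. Then $M=\sum_a\omega_ar_a$.

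With $s_a=d(a,B)$, cluster $a$ contributes at most $\omega_a(r_a+s_a)$ to $\mathrm{cost}(B)$. Call it *covered* if $s_a\le4r_a$. Covered clusters contribute at most $5M$ in total.

An uncovered cluster contributes at most $5\omega_as_a/4$. By Markov's inequality, its arms within $2r_a$ of $a$ have weight at least $\omega_a/2$. Each of them is at distance at least $s_a/2$ from $B$. They therefore account for at least a fifth of the cluster's contribution, and drawing any of them covers the cluster.

So, while $\mathrm{cost}(B)>10M$, each draw covers a new cluster with probability at least $1/(10(1+\eta))\ge1/11$. By a Chernoff bound, the final set has $\mathrm{cost}(B)\le10M$, except with probability at most

$$\mathbb P\big(\mathrm{Bin}(n_B,1/11)<m\big)\le e^{-n_B/88}\le\delta/4.$$

*Step 2: The targets.* Fix $A\in\mathcal A$. Step 1 gives $\sum_iw_i\hat d(i,B)\le11\,\mathrm{cost}(A)$. Whenever $b(i)=b(j)$, the triangle inequality gives

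$$d(j,A)\le\hat d(j,B)+\hat d(i,B)+d(i,A).$$

Averaging over such $i$ with weights $w_i$ yields $w_jd(j,A)\le12q_j\,\mathrm{cost}(A)$.

Let $\psi_w(A)=\sum_jw_jv_j(A)$. Since $\sum_jq_j\le n_B+2$, Lemma 1(v) gives

$$0\le w_jv_j(A)/\pi_j\le24m(n_B+2)\,\psi_w(A).$$

Define $\psi_T$ like $\tilde\psi$, with $v$ in place of $\hat v$. Then $\psi_T(A)$ is an average of $n_T$ independent variables in this range, each with mean $\psi_w(A)$. The multiplicative Chernoff bound gives

$$\mathbb P\big(|\psi_T(A)-\psi_w(A)|>\theta\psi_w(A)\big)\le2\exp\Big(-\frac{n_T\theta^2}{72m(n_B+2)}\Big)\le\frac{\delta}{4K^m}.$$

Take a union bound over $\mathcal A$, and use Proposition 1 with $4m\eta\le\theta$. On all of $\mathcal A$, we obtain

$$(1-\theta)\psi\le\psi_T\le(1+\theta)^2\psi,\qquad\psi_T\le\tilde\psi\le(1+\theta)\psi_T.\tag{10}$$

*Step 3: The active set empties.* A phase that starts with $|V|\le n_L$ empties $V$. Otherwise, let $a$ be uniform on $V\setminus L$, and put $W=L\cup\{a\}$. Given $W$, the arm $a$ is uniform on $W$. By Proposition 3(ii), it passes with probability at least $\theta/3$.

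Each phase thus multiplies $\mathbb E|V|$ by at most $1-\theta/3$. After $R$ phases, $\mathbb P(V\ne\emptyset)\le Ke^{-R\theta/3}\le\delta/4$.

*Step 4: The shortlist suffices.* Every arm now has a substitute supported on $C$. For a deleted arm this is Proposition 3(i), and an arm of $C$ substitutes for itself.

Fix $A\in\mathcal A$. The function $\psi_T$ is a nonnegative combination of the $v_j$ with $j\in T$. By Proposition 2, some $\tilde A\subseteq C$ of size at most $m$ has $\psi_T(\tilde A)\le(1+27\theta)\psi_T(A)$. Since $|C|\ge\min(K,n_L)\ge m$, we may enlarge $\tilde A$ within $C$ to size $m$. This does not increase $\psi_T$. By (10),

$$\tilde\psi(\tilde A)\le e^{30\theta}\psi(A),\qquad\text{and}\qquad\tilde\psi\ge e^{-2\theta}\psi\ \text{ on }\mathcal A.\tag{11}$$

Taking $A$ optimal gives $\psi(\hat A)\le e^{32\theta}\psi^*\le(1+\epsilon)\psi^*$. The total failure probability, including that of $E$, is at most $\delta$. ∎

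### F. Proofs of Corollaries 1 and 2

*Corollary 1.* For $r=1,2,\dots$, run steps 1–3 of the algorithm afresh, with $\epsilon=2^{-r}$ and confidence parameter $\delta2^{-r}$. Evaluate $\tilde\psi$ on the family $\mathcal A_C$ of $m$-subsets with at most one arm outside $C$. This still uses only pairs that meet $B\cup C$. Let $\hat A$ be a minimizer. Stop and output it if every other member of $\mathcal A_C$ has value greater than $(1+\epsilon)\tilde\psi(\hat A)$.

With probability at least $1-\delta$, the events of Section VII-E hold in every run. Suppose that the rule stops, and let $A\ne\hat A$. Choose $b\in A\setminus\hat A$, and repeat Step 4 with $b$ as its own substitute. The resulting $\tilde A$ belongs to $\mathcal A_C$ and contains $b$, so it differs from $\hat A$. By (11),

$$e^{30\theta}\psi(A)\ge\tilde\psi(\tilde A)>(1+\epsilon)e^{-2\theta}\psi(\hat A).$$

Thus $\psi(A)>\psi(\hat A)$, and $\hat A=A^*$.

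By (11), the smallest value on $\mathcal A_C$ is at most $e^{30\theta}\psi^*$, and the second smallest is at least $e^{-2\theta}(\psi^*+\Delta)$. The rule therefore stops once $3\epsilon<\Delta/\psi^*$, and so at a run with $2^r\le6H$. Summing the bounds of Theorem 1 over the runs proves the claim. ∎

*Corollary 2.* Run the algorithm with $\delta=1/3$, $\hat d=d$, $w_j=\sigma_j^2$ and $\hat v=v$. Replace the test by the condition

$$|\beta^{a|U}|\le1+\theta\,v_a(U),$$

which requires one linear solve. By the proof of Proposition 3(ii), this condition implies passing, and it holds for the required number of arms. The proof of Theorem 1 is therefore unchanged.

Steps 1–3 take $K\cdot\mathrm{poly}(m,1/\epsilon,\log K)$ operations. Step 4 takes $(m\epsilon^{-1}\log K)^{O(m)}$. Since $(\log K)^s\le(2s)^s\sqrt K$ for $s>0$, and $xy\le x^2+y^2$, the latter is at most $K+(m/\epsilon)^{O(m)}$. ∎

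### G. Proof of Theorem 2

Let $k=K-m+2\ge152$ and $x=25\epsilon\le1/4$. For $i\in[k]$, set

$$X_i=Z+N_i,$$

where $Z\sim\mathcal N(0,1)$ and $N\sim\mathcal N(0,G)$ are independent. The other $m-2$ arms are independent of everything else and have variance $10K$.

All our choices of $G$ have diagonal entries at most one, so $\psi^*\le2K$. Any $(1+\epsilon)$-optimal subset thus consists of those $m-2$ arms and a pair $p\subseteq[k]$. We identify such a subset with $p$.

If $N_j$ is uncorrelated with $N_p$, then

$$\mathrm{Var}(X_j\mid X_p)=G_{jj}+z(p),\qquad z(p)=\big(1+\mathbf 1^\top(G_{pp})^{-1}\mathbf 1\big)^{-1}.$$

In every instance below, $y=G^{-1}\mathbf 1$ is positive. The precision matrix of $X_{[k]}$ is $G^{-1}-yy^\top/(1+\mathbf 1^\top y)$, so it can have a positive off-diagonal entry only where $G^{-1}$ does. This places each instance in the required class.

*Change of measure.* Consider a base instance $\mathbb P$ and an alternative $\mathbb P'$, with pair distributions $\nu_p$ and $\nu'_p$. Let $\tau_p$ count the pulls of $p$. By [18, Lemma 1], for any event $F$ determined at the stopping time,

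$$\sum_p\mathbb E[\tau_p]\,\mathrm{KL}(\nu_p\|\nu_p')\ge\mathrm{kl}\big(\mathbb P(F),\mathbb P'(F)\big),$$

where $\mathrm{kl}$ is the binary relative entropy. If $\mathbb P(F)\le2/3$ and $\mathbb P'(F)\ge1-\delta$, the right side is at least

$$\tfrac13\log(1/\delta)-\log2\ge\tfrac1{12}\log(1/\delta).$$

The two covariances $\Gamma,\Gamma'$ of any pair will have eigenvalues at least $1/4$ and satisfy $\|\Gamma-\Gamma'\|_F^2\le2x^2$. Each divergence is at most its symmetrization,

$$\tfrac12\mathrm{Tr}\big(\Gamma^{-1}(\Gamma-\Gamma')\Gamma'^{-1}(\Gamma-\Gamma')\big)\le16x^2.$$

Hence, whenever such an event $F$ exists,

$$\sum_{p:\,\nu_p\ne\nu'_p}\mathbb E[\tau_p]\ge n_1:=\frac{\log(1/\delta)}{192x^2}.\tag{12}$$

*Part (i).* The base instance has $G=I$. Alternative $i$ lowers $G_{ii}$ to $1-x$. In this alternative, a pair containing $i$ has MSE $(k-2)(1+z)$, where

$$z=\frac{1-x}{3-2x}\le\frac13-\frac x9.$$

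Every other pair has MSE $\frac43(k-2)-x$. The relative gap is at least $x/24>\epsilon$.

Let $F_i$ be the event that the output is a pair containing $i$. It has probability at least $1-\delta$ under alternative $i$. Under the base instance, $\sum_i\mathbb P(F_i)\le2$, so at least $k-2$ arms have $\mathbb P(F_i)\le2/3$. Each pull involves two arms, and summing (12) gives $\mathbb E[\tau]\ge(k-2)n_1/2$.

*Part (ii).* Fix a triple in $[k]$. The base instance has a diagonal $G$, equal to $1/2$ on the triple and $1$ elsewhere. For each pair $\{a,b\}$ in the triple, with third member $c$, an alternative sets $G_{ab}=G_{ba}=x$. The MSEs in this alternative are as follows.

- The pair $\{a,c\}$ has $z=1/5$. The predictor $\frac25(X_a+X_c)$ of $X_b$ has error $\frac7{10}-\frac45x$. Hence $\psi^*\le\frac65(k-2)-\frac12$.
- The pair $\{a,b\}$ has MSE $(k-2)(1+z)-\frac12$, with $z=\frac{1+2x}{5+2x}\ge\frac15+\frac x4$.
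- A pair not contained in the triple has $z\ge1/4$. Its MSE is at least $\frac54(k-5)\ge1.02\cdot\frac65(k-2)$.

So only $\{a,c\}$ and $\{b,c\}$ can be $(1+\epsilon)$-optimal. Let $F_{ab}$ be the event that one of these two is output. Under the base instance, the probabilities of the three such events sum to at most $2$. One of them is therefore at most $2/3$.

By (12), every triple contains a pair with $\mathbb E[\tau_p]\ge n_1$. For a non-adaptive algorithm, these expectations do not depend on the instance. Each pair lies in $k-2$ triples, so $\mathbb E[\tau]\ge k(k-1)n_1/6$.

*Part (iii).* The base instance has $G=I$. Alternative $\{a,b\}$ sets $G_{ab}=G_{ba}=-x$. In this alternative, the pair $\{a,b\}$ has MSE $(k-2)(1+z)$, where

$$z=\frac{1-x}{3-x}\le\frac13-\frac{2x}9.$$

For any other pair, each unobserved arm has conditional variance $4/3$, apart from terms of the form

$$\mathrm{Var}(X_b\mid X_a,X_c)=2-\tfrac23(1-x+x^2)\ge\tfrac43.$$

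The relative gap is at least $x/6>\epsilon$, so $\{a,b\}$ must be output with probability at least $1-\delta$. Under the base instance, at most one pair is output with probability above $2/3$. Alternative $\{a,b\}$ changes the distribution of that pair alone. Summing (12) gives $\mathbb E[\tau]\ge\big(\binom k2-1\big)n_1$. ∎

## VIII. Conclusions

For attractive Gaussians, a near-optimal $m$-subset can be found from pair feedback in a number of rounds that is nearly linear in $K$, however ill-conditioned the covariance is. The domination principle lets a local test control correlations that are never measured, and positive definiteness forces many arms to pass that test. Without adaptivity, or with one negative partial correlation allowed, the cost is quadratic. The optimal adaptive dependence on $m$ and $\epsilon$ remains open: our bounds on the coefficient of $K$ are $\Omega(\epsilon^{-2})$ and $\tilde O(m^5\epsilon^{-8})$.
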